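\documentclass[12pt,reqno]{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb,mathrsfs}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\R}{\mathfrak R}
\newcommand{\F}{\mathcal F}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Asymptotic sequential Rademacher complexity]
{Asymptotic sequential Rademacher complexity\\ of an arbitrary function class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the normalized sequential Rademacher complexity of any class of bounded functions converges to the sublinear expectation of the supremum of a $G$-Gaussian process. No entropy or measurability condition is needed. We then determine how the worst-case error depends on the size of the class. For $m$ functions the limit becomes accurate only at sample size $n=m^{1+o(1)}$, whereas a power of $\ln m$ suffices for independent data. For classes with sup-norm entropy $O(r^{-p})$, $0<p<2$, the worst-case error has exact order $(\ln n)^{1/2-1/p}$.
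\end{abstract}

\maketitle

\section{Preliminaries}\label{sec:1}

Sequential Rademacher complexity goes back to Rakhlin, Sridharan and Tewari \cite{RST10}. Let $\F$ be a nonempty class of bounded real functions on a set $\mathcal Z$, and let $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ be independent symmetric signs. Put
\begin{equation}\label{1.1}
\R_n(\F)=\frac1{\sqrt n}\sup_{z_1,\dots,z_n}\E\sup_{f\in\F}\sum_{t=1}^n\varepsilon_t f(z_t(\varepsilon_1,\dots,\varepsilon_{t-1}))\in[0,\infty],
\end{equation}
where the maps $z_t:\{-1,1\}^{t-1}\to\mathcal Z$ are arbitrary. This quantity governs online learning: the minimax regret against $\F$ in $n$ rounds is at most $2\sqrt n\,\R_n(\F)$, and there is a lower bound of the same order in supervised learning with absolute loss \cite{RST10}.

Rokhlin \cite{Rok17} proved that for a \emph{finite} class the limit
$$\R^a(\F)=\lim_{n\to\infty}\R_n(\F)$$
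exists and equals the sublinear expectation of the largest coordinate of a $G$-normal vector. He asked for an extension to infinite classes. We give such an extension for every $\F$. We also study the error
$$\delta_n(\F)=\R^a(\F)-\R_n(\F),$$
in order to see how large $n$ must be, compared with the size of $\F$, before the limit is informative.

In a fixed dimension, rates in Peng's central limit theorem are known. Krylov \cite{Kry20} obtained $n^{-1/4}$ for Lipschitz functions and possibly degenerate variables with bounded fourth and vanishing third moments. His paper treats dimension one and notes that the proof extends to higher dimensions. See also \cite{FPSS19}, and \cite{Son26} for the rate $n^{-1/2}\ln n$ in the nondegenerate scalar case. These results do not address growing or infinite dimension, which is our subject.

It is instructive to recall the case of i.i.d.\ points $z_t$. For $m$ functions bounded by $1$, the Gaussian approximation of the expected maximum is then accurate once $n$ exceeds a fixed power of $\ln m$, by the smoothing argument of \cite{CCK13}. Martingale versions such as \cite{BO18} compare the martingale with a single Gaussian vector. They do not cover \eqref{1.1}, where the conditional covariance is a control. We will see that the conclusion itself fails: if $n\le m^{1-\eta}$ with fixed $\eta>0$, then $\delta_n(\F)$ can have order $\sqrt{\ln m}$, the largest possible order of $\R^a(\F)$.

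The limit theorem for an arbitrary class is Theorem \ref{th:2}, and Theorem \ref{th:3} supplements it with an error estimate whose constant is free of the dimension. In Section \ref{sec:3} we bound the worst-case error from both sides, for classes of given cardinality (Theorem \ref{th:4}) and of given entropy (Theorem \ref{th:5}).

The letters $C,c$ denote positive absolute constants, which may change from line to line, and $Z,Z_1,Z_2,\dots$ are independent standard normal variables.

\section{The main result}\label{sec:2}

We first recall the finite case. For $\F=\{f_1,\dots,f_m\}$ let $\Gamma\subset\mathbb R^m$ be the closure of $\{(f_1(z),\dots,f_m(z)):z\in\mathcal Z\}$, and let $g(x)=\max_i x^i$. Given a scalar Brownian motion $W$, put
$$u(t,x)=\sup_\gamma\E g\Big(x+\int_0^t\gamma_r\,dW_r\Big),\qquad
U_k(x)=\sup_\gamma\E g\Big(x+\sum_{t=1}^k\varepsilon_t\gamma_t\Big).$$
The controls take values in $\Gamma$. They are progressively measurable in the first formula and predictable in the second. Thus $U_n(0)=\sqrt n\,\R_n(\F)$, and $u$ is the viscosity solution of linear growth of the $G$-heat equation
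\begin{equation}\label{2.1}
u_t=\frac12\sup_{\gamma\in\Gamma}\langle u_{xx}\gamma,\gamma\rangle,\qquad u(0,x)=g(x).
\end{equation}

\begin{thm}[{\cite[Theorem 2.2 and Remark 2.3]{Rok17}}]\label{th:1}
If $\F$ is finite, then $\R_n(\F)\to u(1,0)$.
\end{thm}

We need some standard properties of $U_k$ and $u$. The functions $U_k$ are convex, and with $b=\max_i\|f_i\|_\infty$ we have
\begin{equation}\label{2.2}
\begin{gathered}
U_0=g,\qquad U_{k+1}(x)=\sup_{\gamma\in\Gamma}\E U_k(x+\varepsilon\gamma),\\
U_k(x+y)\le U_k(x)+g(y),\qquad U_k\le U_{k+1}\le U_k+b.
\end{gathered}
\end{equation}
Both $U_k$ and $u(t,\cdot)$ are $1$-Lipschitz in the sup-norm, and $u$ is nondecreasing in $t$. By Bellman's principle \cite[Section 3.1]{Kry80},
\begin{equation}\label{2.3}
u(t,x)\ge\E u(t-\sigma,x+W_\sigma\gamma)
\end{equation}
for every $\gamma\in\Gamma$ and every stopping time $\sigma\le t$. If $\nu$ is a probability measure on $\Gamma$, then
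\begin{equation}\label{2.4}
u(t+r,x)\ge\E u(t,x+\sqrt r\,Y),\qquad Y\sim N\Big(0,\int\gamma\gamma^T\,\nu(d\gamma)\Big).
\end{equation}
To see this, apply \eqref{2.3} $k$ times with $\sigma=r/k$ and independent $\gamma\sim\nu$, and let $k\to\infty$ using the classical central limit theorem.

Now let $\F$ be arbitrary. Call a process $(z_t)_{0<t\le1}$ \emph{simple} if it takes finitely many values in $\mathcal Z$ and is constant on each interval $(t_{j-1},t_j]$ of a finite deterministic partition, with a $\sigma(W_r,\,r\le t_{j-1})$-measurable value. Let $X=(X_f)_{f\in\F}$ be the coordinate process on $\mathbb R^\F$, and define a sublinear expectation by
$$\widehat\E\,\Phi(X)=\sup_{z\text{ simple}}\E\,\Phi\Big(\Big(\int_0^1f(z_t)\,dW_t\Big)_{f\in\F}\Big).$$
The integrals are finite sums, so they are defined for all $f$ at once.

For a finite subclass, every $\Gamma$-valued control is an $L^2(dt\otimes\Prob)$-limit of controls generated by simple processes: approximate it by a step process and project onto a finite net of $\Gamma$. Hence each vector $(X_{f_1},\dots,X_{f_m})$ is $G$-normal, with the generator in \eqref{2.1}, and $\widehat\E\max_iX_{f_i}=u(1,0)$. That is, $X$ is a \emph{$G$-Gaussian process} in the sense of Peng \cite{Pen11}, indexed by $\F$.

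\begin{thm}\label{th:2}
For every class $\F$ the limit $\R^a(\F)$ exists in $[0,\infty]$, and
\begin{equation}\label{2.5}
\R^a(\F)=\widehat\E\sup_{f\in\F}X_f=\sup\{\R^a(\mathcal H):\mathcal H\subset\F\text{ finite}\}.
\end{equation}
Moreover, for all $n\ge1$,
\begin{equation}\label{2.6}
\R_n(\F)\le\Big(1+\frac{2\pi-4+\ln n}{4n}\Big)^{1/2}\R^a(\F).
\end{equation}
\end{thm}

\begin{proof}
We begin with \eqref{2.6} for a finite class. By Brownian scaling,
$$\Psi(s,x):=u(s^2,x)=\sup_\gamma\E g\Big(x+s\int_0^1\gamma_r\,dW_r\Big),\qquad s\ge0.$$
So $\Psi$ is jointly convex in $(s,x)$. We claim that
\begin{equation}\label{2.7}
\E\Psi(s,x+\varepsilon\gamma)\le\Psi\Big(s+\frac1{2s},x\Big),\qquad s>0,\quad\gamma\in\Gamma.
\end{equation}

Let $h(\beta)=\E|\beta+Z|$. Since $h'(0)=0$ and $h''\le\sqrt{2/\pi}=h(0)$, we have $h(\beta)\le h(0)(1+\beta^2/2)$. Take $\beta=1/s$ and define $T$ by
$$\sqrt T=\frac{s\,h(\beta)}{h(0)}\le s+\frac1{2s}.$$
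Consider the stopping time
$$\sigma=\inf\{r\ge0:|W_r|\ge\beta\sqrt{T-r}\}<T,$$
and put $R=\sqrt{T-\sigma}$. By symmetry $W_\sigma=\varepsilon\beta R$, where the sign $\varepsilon$ is symmetric and independent of $R$. The strong Markov property gives
$$\sqrt T\,h(0)=\E|W_T|=h(\beta)\,\E R,$$
so $\E R=s$. By \eqref{2.3} and Jensen's inequality, applied conditionally on $\varepsilon$,
$$u(T,x)\ge\E\Psi(R,x+\varepsilon\beta R\gamma)\ge\E\Psi(s,x+\varepsilon\gamma).$$
As $u$ is nondecreasing in time, \eqref{2.7} follows.

Put $s_1=\sqrt{\pi/2}$ and $s_{k+1}=s_k+1/(2s_k)$. Since $s_1\E|Z|=1$,
$$\E g(x+\varepsilon\gamma)\le\E g(x+s_1Z\gamma)\le\Psi(s_1,x).$$
By \eqref{2.2}, \eqref{2.7} and induction, $U_k\le\Psi(s_k,\cdot)$ for all $k\ge1$. In particular, $\sqrt n\,\R_n(\F)\le s_nu(1,0)$. From $s_{k+1}^2=s_k^2+1+1/(4s_k^2)$ we get $s_k^2\ge k+1/2$, and then
$$s_n^2\le\frac\pi2+n-1+\frac14\sum_{k=1}^{n-1}\frac1{k+1/2}\le n+\frac{2\pi-4+\ln n}4.$$
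With Theorem \ref{th:1}, this proves \eqref{2.6} for finite classes.

For a general class, denote by $S$ the last supremum in \eqref{2.5}. Given the maps $z_t$ in \eqref{1.1}, there are only $2^n$ sign sequences. Therefore $\R_n(\F)=\sup_{\mathcal H}\R_n(\mathcal H)$, with $\mathcal H\subset\F$ finite, and
$$\R_n(\mathcal H)\le\R_n(\F)\le s_nS/\sqrt n$$
for each such $\mathcal H$. Letting $n\to\infty$ and then taking the supremum over $\mathcal H$, we obtain $\R_n(\F)\to S$, and also \eqref{2.6}.

Finally, a simple process involves only the restrictions of the functions $f$ to a finite set. These restrictions form a separable set, so $\sup_f\int_0^1f(z_t)\,dW_t$ equals the supremum over a fixed countable subclass. It is thus measurable, and monotone convergence gives $\widehat\E\sup_fX_f=S$.
\end{proof}

\begin{rem}
For the class of two constants $\pm1$, equality holds in \eqref{2.6} at $n=1$, and $\R_n/\R^a=1+1/(4n)+O(n^{-2})$ along odd $n$. So the order of the correction in \eqref{2.6} is optimal up to the logarithm. Embedding into Brownian motion was used by De Meyer \cite{DeM98} in the related scalar problem of the maximal variation of a martingale.
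\end{rem}

We turn to the opposite inequality. The proof follows Krylov's idea of mollifying a supersolution \cite{Kry20}. To avoid estimates of higher derivatives, we choose a mollifier that is almost divisible by the occupation measure of one random walk step. For this we use the classical device of splitting off a component from a convolution power.

\begin{thm}\label{th:3}
Let $\F$ be finite and let $\xi\sim N(0,\Sigma)$, where $\Sigma-\gamma\gamma^T$ is nonnegative definite for all $\gamma\in\Gamma$. Then
$$\delta_n(\F)\le C\sqrt{\frac{\ln n}n}\;\E\max_i\xi^i,\qquad n\ge2.$$
\end{thm}

\begin{proof}
Put $M=\E g(\xi)$. Subtracting $f_1$ from all $f_i$ and $\xi^1$ from all $\xi^i$ changes neither the hypothesis nor the assertion. After this $M\ge\E(\xi^i)^+$ for all $i$, so $b\le\sqrt{2\pi}\,M$. We may also assume that $\Sigma$ is nonsingular, since adding a small multiple of the identity matrix increases $M$ arbitrarily little.

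For each $\gamma\in\Gamma$ we have, in distribution,
\begin{equation}\label{2.8}
\xi=Z\gamma+\xi',
\end{equation}
where $\xi'$ is centered Gaussian and independent of $Z$. Jensen's inequality and induction give $U_k(x)\le\E g(x+\sqrt{k\pi/2}\,\xi)$. Hence $\R^a(\F)\le\sqrt{\pi/2}\,M$, and we may assume that $n$ exceeds an absolute constant.

\emph{Step 1: a continuous time parameter.} Let $\tau$ be the exit time of $W$ from $(-1,1)$. Then $W_\tau$ is a symmetric sign independent of $\tau$, and
$$\E\tau=1,\qquad\E\tau^2=5/3,\qquad\E e^\tau=1/\cos\sqrt2<\infty.$$
With independent copies $\tau_j$ of $\tau$, put
$$N_t=\min\{k\ge0:\tau_1+\dots+\tau_k\ge t\},\qquad A(t,x)=\E U_{N_t}(x),\qquad t\in\mathbb R.$$
The function $A$ is nondecreasing in $t$, and $0\le A-g\le Cb(1+t^+)$. Conditioning on $\tau_1$ and using \eqref{2.2}, we get
\begin{equation}\label{2.9}
A(t,x)\ge\E A(t-\tau,x+W_\tau\gamma),\qquad t>0,\quad\gamma\in\Gamma.
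\end{equation}

Take a smooth probability density $\chi$ supported in $(0,1)$, and let
$$B(t,x)=\int\chi(r)\,\E A(t+r,x+\xi)\,dr.$$
This function is smooth, nondecreasing in $t$, and satisfies \eqref{2.9} for $t\ge0$. Its derivatives of positive order grow at most linearly in $|t|$, uniformly in $x$. This justifies the uses of It\^o's formula and the differentiations under expectations below.

Write $L_\gamma B=\frac12\langle B_{xx}\gamma,\gamma\rangle-B_t$. The map $y\mapsto A(t,x+y\gamma)$ is $b$-Lipschitz. So \eqref{2.8} and integration by parts in $Z$ show that
\begin{equation}\label{2.10}
L_\gamma B\le b/2\quad\text{everywhere}.
\end{equation}
Let $K$ be the probability measure on $[0,\infty)\times[-1,1]$ defined by $\int\psi\,dK=\E\int_0^\tau\psi(r,W_r)\,dr$. By It\^o's formula and \eqref{2.9} for $B$,
\begin{equation}\label{2.11}
\int L_\gamma B(t-r,x+y\gamma)\,K(dr,dy)\le0,\qquad t\ge0.
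\end{equation}

\emph{Step 2: removing the average in \eqref{2.11}.} Let $\phi$ be the product of the standard exponential and standard normal laws, and let $\lambda$ be the uniform law on $[0,1]^2$. Since $\int e^r\,dK<\infty$, the density of $K*\lambda$ is at most $Ce^{-r}I_{\{r\ge0,\,|y|\le2\}}$. Hence $\phi\ge c_0K*\lambda$ for an absolute constant $c_0\in(0,1)$. Expanding the $J$-th convolution power, we get
$$\phi^{*J}=K*\mu+\mu',$$
where $\mu,\mu'$ are nonnegative measures on $[0,\infty)\times\mathbb R$, and $\mu'=(\phi-c_0K*\lambda)^{*J}$ has mass $(1-c_0)^J$. Also,
$$\mu\{r>t\}\le(K*\mu)\{r>t\}\le\phi^{*J}\{r>t\}\le2^Je^{-t/2}.$$

Take $J=\lceil c_0^{-1}\ln n\rceil$ and $t_0=2J\ln2+2\ln n$. Let $\theta$ be a sum of $J$ independent standard exponential variables, independent of $\xi$, and put
$$w(t,x)=\E B(t-\theta,x+\sqrt J\,\xi)\ge g(x).$$
For any $\gamma\in\Gamma$, by \eqref{2.8},
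$$L_\gamma w(t,x)=\E\int L_\gamma B(t-r,x+\sqrt J\,\xi'+y\gamma)\,\phi^{*J}(dr,dy).$$
By \eqref{2.11}, the part $K*(\mu|_{\{r\le t\}})$ of $\phi^{*J}$ makes a nonpositive contribution. Applying \eqref{2.10} to the remainder, we obtain
\begin{equation}\label{2.12}
L_\gamma w(t,x)\le\frac b2\big((1-c_0)^J+2^Je^{-t/2}\big)\le\frac bn,\qquad t\ge t_0.
\end{equation}

\emph{Step 3: verification.} Let $a=2\sqrt{n\ln n}$ and $T=n-a-t_0-1>0$. Apply It\^o's formula to $w(T+t_0-t,\int_0^t\gamma_r\,dW_r)$, $0\le t\le T$, for an arbitrary control. By \eqref{2.12} and \eqref{2.2},
\begin{align*}
\sqrt T\,\R^a(\F)=u(T,0)&\le w(T+t_0,0)+b\le\E A(n-a,\sqrt{J+1}\,\xi)+b\\
&\le U_n(0)+b\,\E(N_{n-a}-n)^++\sqrt{J+1}\,M+b.
\end{align*}
We have $\E e^{-s\tau}\le e^{-s+s^2}$ for $s\ge0$. So, for $k\ge n$, Chernoff's bound gives
$$\Prob(N_{n-a}>k)\le e^{-(k-n+a)^2/(4k)}\le e^{-a(k-n+a)/(4n)}.$$
Summation yields $\E(N_{n-a}-n)^+\le n^{-1}(1+4n/a)\le C$. It remains to note that $\sqrt n-\sqrt T\le C\sqrt{\ln n}$, and that $b$ and $\R^a(\F)$ are at most $CM$.
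\end{proof}

\section{Upper and lower bounds}\label{sec:3}

By \eqref{2.6}, $\R_n(\F)$ can exceed its limit only slightly, whatever the class. We now determine how far below the limit it can be. We will use the usual maximal inequality (cf.\ \cite{RST10}): if the processes $a^1,\dots,a^L$ are predictable and $\sum_t(a_t^i)^2\le s^2$, then
\begin{equation}\label{3.1}
\E\max_{i\le L}\sum_t\varepsilon_ta_t^i\le s\sqrt{2\ln L}.
\end{equation}
Denote by $\Delta_{n,m}$ the supremum of $\delta_n(\F)$ over all sets $\mathcal Z$ and all classes of at most $m$ functions $f:\mathcal Z\to[-1,1]$.

\begin{thm}\label{th:4}
For $m,n\ge3$,
\begin{equation}\label{3.2}
\frac{\ln(m/n)-C\ln\ln m}{6\sqrt{\ln m}}\le\Delta_{n,m}\le C\sqrt{\ln\Big(1+\frac{m\ln^2n}n\Big)}.
\end{equation}
There is a single admissible class for which the lower bound holds for all $\delta_k(\F)$, $1\le k\le n$. In particular, if $m\to\infty$ and $n=n(m)\ge3$, then
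$$\Delta_{n,m}=o(\sqrt{\ln m})\quad\Longleftrightarrow\quad\liminf\frac{\ln n}{\ln m}\ge1.$$
\end{thm}

\begin{proof}
\emph{The upper bound.} Theorem \ref{th:3} with $\Sigma=mI$ gives
\begin{equation}\label{3.3}
\delta_n(\F)\le C\sqrt{m\ln m\,\ln n/n}.
\end{equation}
This suffices if $m\le n/\ln^2n$. Otherwise split $\F$ into $L\le1+m\ln^2n/n$ subclasses $\F_j$ of size at most $\lceil n/\ln^2n\rceil$. By \eqref{3.3}, $\delta_n(\F_j)\le C$.

We aggregate the subclasses as in prediction with expert advice. Let $U^j$ be the functions \eqref{2.2} for $\F_j$, regarded as functions on $\mathbb R^m$. For any horizon $k$ and any control, with $x_t=\sum_{r\le t}\varepsilon_r\gamma_r$,
$$U^j_{k-t}(x_t)\le U^j_{k-t+1}(x_{t-1})+\varepsilon_ta_t^j,$$
where $a_t^j=\frac12\big(U^j_{k-t}(x_{t-1}+\gamma_t)-U^j_{k-t}(x_{t-1}-\gamma_t)\big)\in[-1,1]$. Sum over $t$, maximize over $j$, apply \eqref{3.1}, and let $k\to\infty$. We get
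$$\R^a(\F)\le\max_j\R^a(\F_j)+\sqrt{2\ln L}\le\R_n(\F)+C+\sqrt{2\ln L},$$
which implies the upper bound.

\emph{Construction for the lower bound.} A one-element class has $\delta_k=0$. Increasing $C$, we may therefore assume that $m$ is a large power of $2$ and $n\le m/4$.

There will be two kinds of moves: weak moves act on all coordinates, and strong moves act on a set $S$ from a family $\mathscr S$. This family contains the set of leading coordinates of a typical Gaussian vector, but none of its members is much correlated with a sum of $n$ weak moves.

Let $h_1,\dots,h_m\in\{-1,1\}^m$ be the rows of a Hadamard matrix, so that $m^{-1}\sum_jh_jh_j^T=I$. Put
$$\rho=\sqrt{n/m},\qquad\lambda_k=\sqrt{\ln(mn)/k}.$$
Let $\mathscr W$ be the set of vectors $(e^{\lambda_ky^i})_{i=1}^m$, where $1\le k\le n$ and $y$ is a sum of $n$ elements of $\{0,\pm h_1/\sqrt2,\dots,\pm h_m/\sqrt2\}$, with repetitions allowed. Then $|\mathscr W|\le n(2m+1)^n\le m^{3n}$. Let $\mathscr S$ consist of all $S\subset\{1,\dots,m\}$ such that
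\begin{equation}\label{3.4}
\sum_{i\in S}w^i\le\rho\|w\|_1+\sqrt{2n\ln m}\,\|w\|_2\qquad\text{for all }w\in\mathscr W.
\end{equation}
Writing $I_Sh$ for the vector $h$ with the coordinates outside $S$ set to zero, define
$$\mathcal Z=\Gamma=\{h_j/\sqrt2:j\le m\}\cup\{I_Sh_j:j\le m,\ S\in\mathscr S\},\qquad f_i(z)=z^i.$$

\emph{The limit is large.} Choose $\theta\ge0$ with $\Prob(Z>\theta)=\rho$. Put $s=\lceil\sqrt{mn}/2\rceil$ and $\mu=\E\max_{i\le s}Z_i$. The standard estimates of Gaussian tails and maxima give
$$\theta^2\ge\ln(m/n)-C\ln\ln m,\qquad\mu^2\ge\ln(mn)-C\ln\ln m.$$
Let $Y=(Z_1,\dots,Z_m)$ and $S=\{i:Z_i>\theta\}$. By Hoeffding's inequality, $S$ violates \eqref{3.4} for a given $w$ with probability at most $m^{-4n}$. By Chebyshev's inequality, $\Prob(|S|<s)\le4/\sqrt{mn}$. So the event $\Omega_0=\{S\in\mathscr S,\ |S|\ge s\}$ has probability at least $1-5/\sqrt m$.

Fix $t\in[0,1]$. Inequality \eqref{2.4}, with $\nu$ uniform on the weak moves $h_j/\sqrt2$, gives
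$$\R^a(\F)\ge\E u(1-t,\sqrt{t/2}\,Y).$$
On $\Omega_0$ apply \eqref{2.4} again, with $\nu=m^{-1}\sum_j\delta_{I_Sh_j}$:
$$u(1-t,\sqrt{t/2}\,Y)\ge\theta\sqrt{t/2}+\mu\sqrt{1-t}.$$
Outside $\Omega_0$ the left side is at least $-|Z_1|$. Optimizing over $t$, we obtain
\begin{equation}\label{3.5}
\begin{split}
\R^a(\F)&\ge(1-5/\sqrt m)\sqrt{\theta^2/2+\mu^2}-\sqrt5\,m^{-1/4}\\
&\ge\sqrt{\ln(mn)+\tfrac12\ln(m/n)}-C\frac{\ln\ln m}{\sqrt{\ln m}}.
\end{split}
\end{equation}

\emph{The discrete complexity is small.} Fix $k\le n$ and a predictable control $(\gamma_t)_{t\le k}$. Put $\lambda=\lambda_k$ and $\kappa=\lceil k/\ln^2m\rceil$. Let $S_t$ be the support of $\gamma_t$ if this move is strong, and let $S_t=\emptyset$ if it is weak. The counters $c_t^i=|\{r\le t:i\in S_r\}|$ are predictable. Decompose
$$\sum_{r\le t}\varepsilon_r\gamma_r^i=y_t^i+\alpha_t^i+\beta_t^i,$$
where $y^i$ collects the weak moves, $\alpha^i$ the strong moves with $c_r^i<\kappa$, and $\beta^i$ the strong moves with $c_r^i\ge\kappa$. The sum $\alpha_k^i$ has at most $\kappa-1$ nonzero terms. By \eqref{3.1},
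\begin{equation}\label{3.6}
\E\max_i\alpha_k^i\le\sqrt{2k/\ln m}.
\end{equation}

Consider the processes
$$P_t^i=\exp(\lambda y_t^i-\lambda^2t/2),\qquad Q_t^i=\exp\big(\lambda(y_t^i+\beta_t^i)-\lambda^2t/2\big).$$
Both are supermartingales, since $\cosh x\le e^{x^2/2}$. The increments of $y^i$ are bounded by $1/\sqrt2$, so $(P^i)^2$ is a supermartingale too. Hence $\E\|P_t\|_1\le m$ and $\E\|P_t\|_2\le\sqrt m$. The vector $P_{t-1}$ is a positive multiple of an element of $\mathscr W$, and \eqref{3.4} yields
\begin{equation}\label{3.7}
\E\sum_{i\in S_t}P_{t-1}^i\le\sqrt{mn}\,(1+\sqrt{2\ln m}).
\end{equation}

If $c_k^i<\kappa$, then $Q_k^i=P_k^i$. Otherwise there are exactly $\kappa$ times $t$ with $i\in S_t$ and $c_t^i\le\kappa$. Therefore
$$\max_iQ_k^i\le\|P_k\|_2+\frac1\kappa\sum_{t=1}^k\sum_{i=1}^mI_{\{i\in S_t,\ c_t^i\le\kappa\}}\,Q_k^i.$$
The event $\{i\in S_t,\ c_t^i\le\kappa\}$ is determined by $\varepsilon_1,\dots,\varepsilon_{t-1}$. On it $\beta_{t-1}^i=0$, that is, $Q_{t-1}^i=P_{t-1}^i$. By the supermartingale property and \eqref{3.7}, for large $m$,
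$$\E\max_iQ_k^i\le\sqrt m+\frac k\kappa\sqrt{mn}\,(1+\sqrt{2\ln m})\le\sqrt{mn}\,\ln^3m.$$
Jensen's inequality now gives
$$\E\max_i(y_k^i+\beta_k^i)\le\frac{\lambda k}2+\frac{\frac12\ln(mn)+3\ln\ln m}\lambda.$$
Together with \eqref{3.6}, this proves that
\begin{equation}\label{3.8}
\R_k(\F)\le\sqrt{\ln(mn)}+C\frac{\ln\ln m}{\sqrt{\ln m}},\qquad k\le n.
\end{equation}

The leading terms in \eqref{3.5} and \eqref{3.8} are at most $\sqrt{2\ln m}$, and their squares differ by $\frac12\ln(m/n)$. So they differ by at least $\ln(m/n)/(4\sqrt{2\ln m})$. This proves the lower bound. The last assertion of the theorem follows directly from \eqref{3.2}.
\end{proof}

To treat infinite classes, consider the entropy numbers
$$e_k(\F)=\inf_{\mathcal H\subset\F,\ |\mathcal H|\le k}\ \sup_{f\in\F}\ \min_{h\in\mathcal H}\|f-h\|_\infty.$$
For a positive nonincreasing sequence $(\omega(k))_{k\ge1}$ put
$$D_m(\omega)=\sum_{j=0}^\infty\omega\big(m^{2^j}\big)\sqrt{2^j\ln m},\qquad m\ge2.$$
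This is the tail of Dudley's entropy sum, starting from nets with $m$ points. Assume that $D_2(\omega)<\infty$, and let $\Delta_n(\omega)$ be the supremum of $\delta_n(\F)$ over all classes with $e_k(\F)\le\omega(k)$ for every $k$. The next theorem shows that the worst-case error is governed by the tail that starts from nets with about $n$ points.

\begin{thm}\label{th:5}
Let $\eta>0$, $n\ge n_0(\eta)$, $m=\lceil n^{1+\eta}\rceil$, and let $2\le l\le n$ be an integer. Then, with $c(\eta)>0$ depending only on $\eta$,
\begin{equation}\label{3.9}
c(\eta)D_m(\omega)\le\Delta_n(\omega)\le CD_l(\omega)+C\frac{(\ln n)^{5/2}}{\sqrt n}\max_{k\le l}\sqrt k\,\omega(k).
\end{equation}
In particular, as $n\to\infty$,
\begin{align}
\Delta_n(\omega)&\asymp(\ln n)^{1/2-1/p}&&\text{if }\omega(k)=(1+\ln k)^{-1/p},\quad0<p<2,\label{3.10}\\
\Delta_n(\omega)&=n^{-1/d+o(1)}&&\text{if }\omega(k)=k^{-1/d},\quad d\ge2.\label{3.11}
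\end{align}
\end{thm}

\begin{proof}
\emph{The upper bound.} For each $k$ choose a $2\omega(k)$-net $\mathcal H_k\subset\F$ with at most $k$ points. We first use Dudley's chaining. If $\pi_jf$ is a point of $\mathcal H_{l^{2^j}}$ nearest to $f$, then
$$f=\pi_0f+\sum_{j\ge0}(\pi_{j+1}f-\pi_jf).$$
The $j$-th difference has norm at most $4\omega(l^{2^j})$ and ranges over at most $l^{3\cdot2^j}$ functions. By \eqref{3.1}, $\R^a(\F)\le\R^a(\mathcal H_l)+CD_l(\omega)<\infty$. Hence
$$\delta_n(\F)\le\delta_n(\mathcal H_l)+CD_l(\omega).$$

Put $q=\lceil\log_2l\rceil$, $\mathcal G_j=\mathcal H_{2^j}$ for $0\le j<q$, and $\mathcal G_q=\mathcal H_l$. For $j\ge1$ give each $h\in\mathcal G_j$ a parent $p_jh\in\mathcal G_{j-1}$ at distance at most $r_j=2\omega(2^{j-1})$. Every $f\in\mathcal H_l$ has a chain of ancestors $f=f^{(q)},\dots,f^{(0)}=h_0$, where $\mathcal G_0=\{h_0\}$. Define a linear map $A$ by
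$$(Ay)_f=\sum_{j=1}^q\sqrt{q2^j}\,r_j\,y_{j,f^{(j)}},\qquad y=(y_{j,h})_{1\le j\le q,\ h\in\mathcal G_j}.$$
For $z\in\mathcal Z$, the vector $\gamma=(f(z)-h_0(z))_{f\in\mathcal H_l}$ equals $Ay$, where
$$y_{j,h}=\frac{(h-p_jh)(z)}{\sqrt{q2^j}\,r_j},\qquad\|y\|_2\le1.$$
So $AA^T-\gamma\gamma^T$ is nonnegative definite. For $\xi\sim N(0,AA^T)$,
$$\E\max_f\xi^f\le\sum_{j=1}^q\sqrt{q2^j}\,r_j\sqrt{2j}\le Cq^2\max_{k\le l}\sqrt k\,\omega(k).$$
It remains to apply Theorem \ref{th:3} to $\mathcal H_l-h_0$, which has the same complexities as $\mathcal H_l$.

\emph{The lower bound.} Put $m_0=m$ and $m_j=m^{2^{j-1}}$ for $j\ge1$, so that $m_0\cdots m_j=m^{2^j}$. Since $m$ is large, Theorem \ref{th:4} provides classes $\F_j$ of at most $m_j$ functions $\mathcal Z_j\to[-1,1]$ with
\begin{equation}\label{3.12}
\delta_k(\F_j)\ge c_1(\eta)\sqrt{2^j\ln m}\qquad\text{for }k\le m_j^{1/(1+\eta)}.
\end{equation}
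Let $\omega_j=\omega(m^{2^j})$ and $a_j=(\omega_j-\omega_{j+1})/2$. On $\mathcal Z=\prod_j\mathcal Z_j$ consider the class
$$\F=\Big\{z\mapsto\sum_{j\ge0}a_jf_j(z_j):\ f_j\in\F_j\Big\}.$$
Fixing the components $f_i$ with $i\ge j$, we get an $\omega_j$-net with at most $m_0\cdots m_{j-1}$ points (one point if $j=0$). Thus $e_k(\F)\le\omega_j\le\omega(k)$ for $m_0\cdots m_{j-1}\le k<m^{2^j}$, and $\F$ is admissible.

Both suprema in \eqref{1.1} split over the components, so $\R_k(\F)=\sum_ja_j\R_k(\F_j)$. Since $0\le\R_k(\F_j)\le\sqrt{2\ln m_j}$, dominated convergence gives
\begin{equation}\label{3.13}
\delta_k(\F)=\sum_{j\ge0}a_j\delta_k(\F_j),\qquad k\ge1.
\end{equation}
For $k=n$ the bound \eqref{3.12} applies to every $j$. Hence
$$\delta_n(\F)\ge\frac{c_1(\eta)}2\sum_{j\ge0}(\omega_j-\omega_{j+1})\sqrt{2^j\ln m}\ge\frac{c_1(\eta)}2\,(1-2^{-1/2})\,D_m(\omega).$$

In the case \eqref{3.10} we have $D_m(\omega)\asymp(\ln m)^{1/2-1/p}$, and we take $\eta=1$, $l=\lceil\sqrt n\rceil$. In the case \eqref{3.11} we have $D_m(\omega)\asymp m^{-1/d}\sqrt{\ln m}$, and we take $l=n$ and $\eta$ arbitrarily small.
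\end{proof}

\begin{rem}
The order \eqref{3.10} is attained by one class for all large $n$. In the last construction take $\eta=1$ and a fixed large $m$. In \eqref{3.13} with $k=n$, the terms with $m_j\ge n^2$ contribute at least $c(p)(\ln n)^{1/2-1/p}$, by \eqref{3.12}. The other terms contribute at least $-C\R^a(\F)\ln n/n$, by \eqref{2.6}.
\end{rem}

The two sides of \eqref{3.2} have the same order when $n\le m^{1-\eta}$ and $m$ is large. They do not match for $n=m^{1+o(1)}$, and we do not claim that the upper bound is sharp for fixed $m$. Two questions remain open here: the exact order of $\Delta_{n,m}$ in the transition window, and whether a uniform rate holds under a bound on the sequential entropy alone.

\end{document}
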